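# SHARP CONDITIONS FOR CONVERGENCE OF THE OUTER BREGMAN PROJECTION METHOD IN DIMENSIONS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

Butnariu and Resmerita proved that the outer Bregman projection method accumulates at solutions of a stochastic convex feasibility problem if the Bregman distance from some solution is convex. We study whether the method converges, under the same hypothesis, in finite dimensional smooth and strictly convex spaces. In the plane it always converges if and only if the unit circle has no arc on which the curvature vanishes almost everywhere. Most planar norms, in the sense of Baire category, violate this condition, although failure requires infinitely many constraints. In any finite dimension the method converges if the norm has positive curvature and a locally Lipschitz Hessian. In dimension three, with two constraints, no weaker modulus of continuity of the Hessian suffices, and positive curvature cannot be dropped even for $C^\infty$ norms. The last example also applies to averages of exact Bregman projections.

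## 1. INTRODUCTION

Let $(\Omega,\mathcal A,\mu)$ be a complete probability space and let $X$ be a finite dimensional real space with a smooth and strictly convex norm. Suppose that $g:\Omega\times X\to\mathbb R$ has the following properties:

$(C1)$ The functions $g(\cdot,x)$ are measurable;

$(C2)$ The functions $g(\omega,\cdot)$ are convex;

$(C3)$ For every bounded set $E\subset X$ there is a number $M_E$ such that $|g(\omega,x)|\le M_E$ a.e. for each $x\in E$.

The *stochastic convex feasibility problem* asks for a point of the closed convex set
$$Q=\{x\in X: g(\omega,x)\le 0\text{ a.e.}\}.$$

Fix $r\in(1,\infty)$ and put $f(x)=\|x\|^r$, $J=f'$ and
$$D(y,x)=f(y)-f(x)-\langle Jx,y-x\rangle .$$
The Bregman projection $\Pi_Hx$ is the minimizer of $D(\cdot,x)$ over a nonempty closed convex set $H$. The *outer Bregman projection method* (OBPM) of Butnariu and Resmerita [8] selects subgradients $\Gamma_k(\omega)\in\partial g(\omega,\cdot)(x^k)$, measurably in $\omega$, and sets
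$$H_k(\omega)=\{y:g(\omega,x^k)+\langle\Gamma_k(\omega),y-x^k\rangle\le0\},\qquad x^{k+1}=\int_\Omega \Pi_{H_k(\omega)}x^k\,d\mu(\omega).\tag{1}$$
The earlier methods of [5], [6], [7] average the exact Bregman projections onto the sets $Q_\omega=\{x:g(\omega,x)\le0\}\subset H_k(\omega)$.

We call the problem *admissible* if it also satisfies the hypothesis of [8]:

$(C4)$ The function $D(z,\cdot)$ is convex for some $z\in Q$.

This holds whenever $0\in Q$, since $D(0,x)=(r-1)\|x\|^r$. In our setting, [8, Theorem 2.1(I)] says that *for an admissible problem every OBPM sequence is well defined and bounded, its accumulation points belong to $Q$, and $\|x^{k+1}-x^k\|\to0$.*

Our aim is to find out when accumulation can be replaced by convergence in this theorem. One might expect this to be automatic in finite dimension. For successive Bregman projections, $D(z,x^k)$ decreases for every solution $z$, so a solution which is an accumulation point is the limit (see [1], [2]). The same holds for averages of projections when $D$ is jointly convex, which is the setting of [9]. Condition $(C4)$, however, gives this monotonicity for only one solution.

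It turns out that the answer depends on fine properties of the norm. In Section 2 we characterize the planar norms for which the OBPM converges on all admissible problems. The only obstruction is an arc of the unit circle whose curvature is a singular measure, and it matters only when there are infinitely many constraints. In Section 3 we show that two constraints suffice for failure in dimension three. There we identify the exact modulus of continuity of the Hessian which guarantees convergence for positively curved norms. We also construct a $C^\infty$ norm for which both the OBPM and the exact method fail on a pair of circular cones. We do not characterize all norms with the convergence property in dimension three or more.

The closest counterexamples known to us have other causes. Hundal's example [12] is infinite dimensional and converges weakly. Bauschke and Noll [3] obtain a continuum of accumulation points by alternating projections onto nonconvex sets. The nonconvergent mirror descent sequences of Bolte and Pauwels [4] and of Li and Wei [13] use Legendre kernels with restricted domains. In our examples the constraints are convex and consistent, and the kernel is finite, differentiable and strictly convex on all of $\mathbb R^2$ or $\mathbb R^3$. The failure comes from the averaging in (1).

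## 2. CONVERGENCE ANALYSIS IN THE PLANE

**2.1.** We call a norm on the plane *singular* if there are linearly independent vectors $a,b$ such that the function $t\mapsto\|ta+b\|$ has second derivative zero almost everywhere on some nondegenerate interval. Geometrically, the curvature vanishes almost everywhere on an arc of the unit circle. A strictly convex norm is not singular if the derivatives of these functions are locally absolutely continuous. This covers the $\ell^p$ norms, $1<p<\infty$, and all strictly convex $C^2$ norms.

**Theorem.** *Let $X$ be two dimensional, smooth and strictly convex, and let $r\in(1,\infty)$.*

*(I) If the norm is not singular, or if $\Omega$ is finite, then every OBPM sequence for an admissible problem converges to a solution.*

*(II) If the norm is singular, then there is an admissible problem, with $\Omega$ countable and $Q$ containing the unit ball, which has a nonconvergent OBPM sequence.*

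We prove (I) in 2.2–2.3 and (II) in 2.4–2.6. In 2.7 we show that singular norms are typical. The letters $c,C$ denote positive constants whose values may change from line to line.

**2.2.** This subsection applies in every finite dimension. The optimality condition for $y=\Pi_Hx$ is
$$y\in H,\qquad\langle Jx-Jy,u-y\rangle\le0\quad(u\in H).\tag{2}$$
Also, for all $u,x,y$,
$$D(u,x)-D(u,y)=D(y,x)+\langle Jx-Jy,y-u\rangle.\tag{3}$$
Thus $D(u,\Pi_Hx)\le D(u,x)$ for $u\in H$. In particular, $\|\Pi_Hx\|\le\|x\|$ if $0\in H$. By considering a countable dense subset of $Q$, we see that $Q\subset Q_\omega$ a.e. We write $y^k(\omega)=\Pi_{H_k(\omega)}x^k$.

**Lemma.** (i) *For $x$ in a bounded set and $0\in H$, we have $\|\Pi_Hx-x\|\to0$ uniformly as $\operatorname{dist}(x,H)\to0$.*

(ii) *If $D(z,\cdot)$ is convex, then $D(y+z,x+z)=D(y,x)$ for all $x,y$. Hence, in proving convergence for admissible problems, we may assume that $0\in Q$.*

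(iii) *If $0\in Q$, then $\|x^k\|$ is nonincreasing, $\operatorname{ess\,sup}_\omega\|y^k(\omega)-x^k\|\to0$, and the nonnegative numbers*
$$\Delta_k=\int_\Omega\big(\|x^k\|-\|y^k(\omega)\|\big)\,d\mu(\omega)$$
*have a finite sum.*

**Proof.** (i) If $u\in H$ is nearest to $x$, then $D(\Pi_Hx,x)\le D(u,x)$. All these points stay in a compact set, and $D$ is continuous and vanishes only on the diagonal.

(ii) Put $L(x)=\langle Jx,z\rangle$. By assumption, $(r-1)\|x\|^r-L(x)$ is convex. Replace $x$ by $\varepsilon x$, divide by $\varepsilon^{r-1}$ and let $\varepsilon\downarrow0$. It follows that $L$ is concave. Since $L$ is odd, it is linear. Therefore $f(x+z)-f(x)=\int_0^1L(x+tz)\,dt$ is affine in $x$, which gives the identity. Consequently $x^k-z$ is an OBPM sequence for the constraints $g(\omega,\cdot+z)$.

(iii) Convexity of the norm gives $0\le\Delta_k\le\|x^k\|-\|x^{k+1}\|$. By the theorem of [8], $\operatorname{dist}(x^k,Q)\to0$, so (i) applies. □

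**2.3.** Given linear coordinates in the plane, put
$$\varphi(t)=\|(t,1)\|,\qquad p(t)=\frac{(t,1)}{\varphi(t)},\qquad \ell_t=\big(\varphi'(t),\ \varphi(t)-t\varphi'(t)\big).$$
The function $\varphi'$ is continuous and strictly increasing, and $\ell_t$ is the norming functional of $p(t)$. A point $x$ with $x_2>0$ has *slope* $t(x)=x_1/x_2$, and $Jx=r\|x\|^{r-1}\ell_{t(x)}$. Whenever we mention a slope, it is understood that the second coordinate is positive. If $\bar y=\int y\,d\mu$, then
$$t(\bar y)=\int t(y)\,\frac{y_2}{\bar y_2}\,d\mu.\tag{4}$$
So the slope of an average is a weighted average of the slopes.

**Lemma.** *Assertion (I) of Theorem 2.1 holds.*

**Proof.** Assume that $0\in Q$ and that the sequence does not converge. Then $\rho=\lim\|x^k\|>0$. Since the steps tend to zero, the set $A$ of accumulation points is connected, and so it contains an arc of the circle of radius $\rho$. Choose coordinates in which $\rho p(t)\in A$ for $|t|\le4$. Then $Q$ contains the sector
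$$\{\lambda p(t):0\le\lambda\le\rho,\ |t|\le4\}.$$

Consider a large $k$ for which $t_k=t(x^k)\in[-2,2]$, and write $y=y^k(\omega)$. By Lemma 2.2(iii), for almost all $\omega$ we have $|t(y)|\le3$, and the sector contains a ball about $y/2$ of a fixed radius $\varepsilon>0$. Applying (2) to this ball and (3) to $u=0$ gives
$$2\varepsilon\|Jx^k-Jy\|_*\le\langle Jx^k-Jy,y\rangle\le(r-1)\big(\|x^k\|^r-\|y\|^r\big).$$
Normalize the two functionals, compare their first coordinates and integrate. We obtain
$$\int_\Omega|\varphi'(t(y))-\varphi'(t_k)|\,d\mu\le C\Delta_k.\tag{5}$$

Let $I_k$ be the closed interval with endpoints $t_k,t_{k+1}$. We claim that there is a finite, nonzero, nonatomic measure $\nu$ on $[-1,1]$ such that, for all these $k$,
$$\nu(I_k)\le C\Delta_k.\tag{6}$$

If $\Omega$ is finite, take the restriction of $d\varphi'$ to $[-1,1]$. By (4), $t_{k+1}$ lies between the smallest and the largest slope $t(y)$ corresponding to points of positive mass. Thus (6) follows from (5) after division by the smallest positive mass.

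If the norm is not singular, then $\varphi''>0$ on a subset of $[-1,1]$ of positive measure. Since $\varphi'$ is strictly increasing, the compact set
$$E=\{t\in[-1,1]:|\varphi'(s)-\varphi'(t)|\ge c|s-t|\text{ for all }s\in[-3,3]\}$$
has positive measure for some $c>0$. Let $\nu$ be Lebesgue measure on $E$. Suppose that $t_k\le t_{k+1}$, the other case being symmetric. We may assume that $E\cap I_k$ is nonempty. If $e$ is its smallest point, then (4) and (5) give
$$\nu(I_k)\le t_{k+1}-e\le C\int(t(y)-e)_+\,d\mu\le C\int\big(\varphi'(t(y))-\varphi'(e)\big)_+\,d\mu\le C\Delta_k.$$
The last step uses $\varphi'(e)\ge\varphi'(t_k)$. This proves (6).

Now define
$$F(x)=\min\big\{\nu((-\infty,t(x)]),\ \nu([t(x),\infty))\big\}$$
for $x_2>0$, and $F(x)=0$ otherwise. This function is continuous away from the origin and vanishes unless $|t(x)|\le1$. For the indices considered above, $|F(x^{k+1})-F(x^k)|\le C\Delta_k$. For all other large $k$, both values are zero. Hence $F(x^k)$ converges, and $F$ is constant on $A$. But $F$ takes both values $0$ and $\nu([-1,1])/2$ on $A$, a contradiction. □

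**2.4.** In 2.4–2.6 the norm is singular, and the coordinates are chosen so that $\varphi''=0$ a.e. on $[-4,4]$. For $\delta\in(0,1]$ put
$$W=\{x:|t(x)|\le3,\ 1\le\|x\|\le1+\delta\}.$$
We consider the projection $y$ of a point $x\in W$ onto a half plane
$$\{u:\ell_\tau(u)\le\ell_\tau(x)-v\},\qquad |\tau|\le4,\quad 0<v\le\ell_\tau(x)-1.\tag{7}$$
This half plane contains the unit ball. By strict convexity and Lemma 2.2(i), we can fix $\delta$ so small that in all these cases
$$|\tau-t(x)|\le\tfrac12,\qquad |t(y)-t(x)|\le\tfrac12,\qquad\|y-x\|\le1.\tag{8}$$

**Lemma.** *Write $t=t(x)$ and $t'=t(y)$. Then $t'-t$ has the sign of $t-\tau$. For each $\sigma>0$ there is a constant $C_\sigma$ such that, if $|t-\tau|\ge\sigma$, then*
$$\|x-y\|+|t'-t|\le C_\sigma v,\tag{9}$$
$$\ell_t(x-y)\le C_\sigma|\varphi'(t')-\varphi'(t)|,\tag{10}$$
$$v\le C_\sigma\big(|t'-t|+|\varphi'(t')-\varphi'(t)|\big).\tag{11}$$

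**Proof.** The function $S(\tau,t)=\ell_\tau(p'(t))$ is continuous. Since $p'(t)$ spans the kernel of $\ell_t$, strict convexity shows that $S$ vanishes only for $\tau=t$. Since $\ell_\tau(p(t))$ is maximal at $t=\tau$, the sign of $S(\tau,t)$ is that of $\tau-t$.

By (2), $\ell_\tau(x-y)=v$ and $Jx-Jy=s\ell_\tau$ for some $s>0$. Also $1\le\|y\|\le\|x\|\le2$. Evaluating $Jx-Jy$ at $p'(t)$ gives
$$-r\|y\|^{r-1}S(t',t)=sS(\tau,t),\tag{12}$$
which proves the assertion about signs.

Let $|t-\tau|\ge\sigma$. Since $d(\varphi-t\varphi')=-t\,d\varphi'$, we have
$$\|\ell_{t'}-\ell_t\|_*\le C|\varphi'(t')-\varphi'(t)|.$$
Moreover, $S(t',t)=(\ell_{t'}-\ell_t)(p'(t))$ and $|S(\tau,t)|\ge c$. So (12) yields
$$\|x\|-\|y\|\le C\big(\|Jx\|_*-\|Jy\|_*\big)\le Cs\le C|\varphi'(t')-\varphi'(t)|.$$
This implies (10), because $\ell_t(x-y)=\|x\|-\|y\|+(\ell_{t'}-\ell_t)(y)$. Finally,
$$v=(\|x\|-\|y\|)\,\ell_\tau(p(t))+\|y\|\int_{t'}^{t}S(\tau,u)\,du.$$
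Here $\ell_\tau(p(t))\in[\frac12,1]$. As $t$ lies between $\tau$ and $t'$, the integral lies between $c|t'-t|$ and $C|t'-t|$. Thus $v$ is comparable to $\|x\|-\|y\|+|t'-t|$, which gives (9) and (11). □

**2.5.** We use the constraints in pairs. One member of a pair produces very short steps, which at most slopes move the point along a circle with almost no loss of norm. The other produces long steps and has a much smaller weight. It carries the point across the exceptional slopes.

For $n\ge1$ put $\delta_n=2^{-n}\delta$, $\rho_n=1+\delta_n$, $\beta_n=(-1)^n$ and
$$W_n=\{x\in W:\tfrac32\delta_n\le\|x\|-1\le2\delta_n\}.$$
Choose $\sigma_n\in(0,\frac14]$ such that $\ell_\tau(x)-\rho_n\ge\delta_n/4$ whenever $x\in W_n$ and $|\tau-t(x)|\le2\sigma_n$. Define the convex function
$$G_n(x)=\max_{|\tau|\le4}\ 4^{|\tau-\beta_n|/\sigma_n}\,\big(\ell_\tau(x)-\rho_n\big)_+ .$$
It vanishes when $\|x\|\le\rho_n$ and is positive at all other points of $W$.

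Let $\Omega$ consist of the pairs $(n,1),(n,2)$ and one additional point. With parameters $\eta_n,\theta_n>0$ and $\kappa_n\ge1$ to be chosen, assign constraints and masses as follows:

- to $(n,1)$, a positive multiple of $G_n$, with mass $\eta_n\theta_n$;
- to $(n,2)$, a positive multiple of $G_n^{\kappa_n}$, with mass $\kappa_n\theta_n$;
- to the additional point, the zero function, with the remaining mass.

We choose the multiples so that the $n$th pair is bounded by $1$ on the ball of radius $n$. Then $(C1)$–$(C4)$ hold and $Q$ contains the unit ball.

When $G_n(x)>0$, select a maximizer $\tau=\tau_n(x)$ and use the subgradients given by the corresponding affine function. For $x\in W$, the two resulting half planes have the form (7), with $v=v_n(x):=\ell_\tau(x)-\rho_n$ and with $v=v_n(x)/\kappa_n$, respectively.

Suppose that $x\in W$, $G_n(x)>0$ and $|t-\beta_n|\ge\frac12$, where $t=t(x)$. Comparing the maximizer with the candidate $t$ gives $|\tau-\beta_n|\ge|t-\beta_n|$. By (8), $t$ lies between $\tau$ and $\beta_n$. Hence, by Lemma 2.4, both projections $y$ satisfy
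$$(t(y)-t)(\beta_n-t)\ge0.\tag{13}$$
If, in addition, $x\in W_n$, compare with the candidate at distance $2\sigma_n$ from $t$ on the side away from $\beta_n$. This gives
$$4^{|\tau-\beta_n|/\sigma_n}v_n(x)\ge4^{1+|t-\beta_n|/\sigma_n}\delta_n.$$
Since $v_n(x)\le\delta_n$, we conclude that
$$|\tau-t|\ge\sigma_n,\qquad 4^{-5/\sigma_n}\delta_n\le v_n(x)\le1.\tag{14}$$

**Lemma.** *The parameters can be chosen so that, for every $n$:*

(i) *the pairs with index at least $n$ have total mass at most $\delta_n/8$;*

(ii) *if consecutive iterates $x^j,\dots,x^l$ belong to $W_n$, and their slopes are all at most $\beta_n-\frac12$ or all at least $\beta_n+\frac12$, then $\|x^j\|-\|x^{l+1}\|\le\delta_n/4$.*

**Proof.** We proceed by induction on $n$, choosing first $\eta_n$, then $\kappa_n$, and then $\theta_n$. We take $\theta_n$ so small that the mass of the $n$th pair is at most $\delta_n/16$ and at most $2^{-n}\theta_i^2$ for every $i<n$. This gives (i). It also ensures that the pairs after the $n$th have total mass at most $\theta_n^2$.

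Fix $n$ and omit it from the parameters. The constants below may depend on $n$, but not on $\eta,\kappa,\theta$ or on the other pairs. Let $x$ be one of the iterates in (ii), let $t=t(x)$, and let $y^{(1)},y^{(2)}$ be its projections for the $n$th pair. By (9), (11), (14) and the uniform continuity of $\varphi'$,
$$|t(y^{(1)})-t|\ge c,\qquad \|y^{(2)}-x\|+|t(y^{(2)})-t|\le h:=C_{\sigma_n}/\kappa.$$

Let $\eta>0$ be small. Since $\varphi''=0$ a.e., we can choose $\kappa$ so large that the compact set
$$\{s\in[-3,3]:\varphi'(s+h)-\varphi'(s-h)\ge\eta/\kappa\}$$
has measure less than $\eta^2$. Cover it by a union $U$ of finitely many intervals, say $N$, of total length less than $\eta^2$. If $t\notin U$, then (10), (11) and (14) give
$$\ell_t(x-y^{(2)})\le C\eta/\kappa,\qquad |t(y^{(2)})-t|\ge c/\kappa.$$

Let $x^+$ be the next iterate. The pairs before the $n$th are inactive at $x$. By (4) and (8), those after the $n$th contribute at most $C\theta^2$ to the changes in position and slope. Use (4) and (13) for the slope, and the inequality $\|x\|-\|x^+\|\le\ell_t(x-x^+)$ for the norm. For sufficiently small $\theta$, we find that the slope moves in the direction of $\beta_n$, and
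$$\begin{aligned}
|t(x^+)-t|&\ge c\eta\theta,&\quad \|x\|-\|x^+\|&\le C\theta &&\text{if }t\in U,\\
|t(x^+)-t|&\ge c\theta,& \|x\|-\|x^+\|&\le C\eta\theta &&\text{if }t\notin U.
\end{aligned}$$

The slopes of $x^j,\dots,x^{l+1}$ are therefore monotone. At most $C/\theta$ of the steps start outside $U$, and at most $N+C\eta/\theta$ start in $U$. The total loss of norm is at most $C\eta+CN\theta$. This is at most $\delta_n/4$ if first $\eta$ and finally $\theta$ are chosen small enough. □

**2.6.** We can now finish the proof of Theorem 2.1.

**Lemma.** *For the problem and subgradients of 2.5, the OBPM sequence starting at $x^0=(1+\delta)p(0)$ does not converge.*

**Proof.** Put $\varepsilon_k=\|x^k\|-1$. We show by induction that $x^k\in W$, $\varepsilon_k>0$ and
$$\tfrac78\varepsilon_k\le\varepsilon_{k+1}\le\varepsilon_k.\tag{15}$$
If $x^k\in W$ and $\delta_n<\varepsilon_k\le2\delta_n$, then only pairs with index at least $n$ are active. By (8) and Lemma 2.5(i), the step has length at most $\delta_n/8$, which gives (15). By (4) and (8), the slope changes by at most $\frac12$. If $|t(x^k)|\ge\frac52$, then (13) applies to all active pairs, so the absolute value of the slope cannot increase. Thus $x^{k+1}\in W$.

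The accumulation points belong to $Q\cap W$, so $\varepsilon_k\to0$. Suppose that $x^k\to x^*$, and choose $\beta\in\{-1,1\}$ with $|t(x^*)-\beta|\ge1$. Take a large $n$ with $\beta_n=\beta$. By (15), the iterates in $W_n$ form a nonempty block $x^j,\dots,x^l$ with $\varepsilon_j\ge\frac74\delta_n$ and $\varepsilon_{l+1}<\frac32\delta_n$. Their slopes are within $\frac12$ of $t(x^*)$. This contradicts Lemma 2.5(ii). □

**2.7.** The norms on $\mathbb R^2$, with uniform convergence on bounded sets, form a Baire space. The next fact is a version for norms of a theorem of Zamfirescu [14].

**Proposition.** *The smooth, strictly convex, singular norms form a residual set. Thus Theorem 2.1(II) applies to most planar norms.*

**Proof.** The strictly convex norms are residual [11], and by duality so are the smooth ones. Let $O_n$ be the set of norms such that, for some $h\in(0,1/n)$,
$$\int_0^1\min\Big\{1,\frac{\varphi(t+h)-2\varphi(t)+\varphi(t-h)}{h^2}\Big\}\,dt<\frac1n .$$
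This set is open, and it is dense because it contains the polygonal norms. By Fatou's lemma, a norm in $\bigcap_nO_n$ satisfies $\varphi''=0$ a.e. on $[0,1]$. □

## 3. SMOOTH NORMS IN HIGHER DIMENSIONS

**3.1.** Differentiability properties of a norm always refer to the complement of the origin. A norm is *positively curved* if it is of class $C^2$ and its Hessian at each $x\ne0$ is positive on all vectors not parallel to $x$. In the plane, every strictly convex $C^2$ norm gives convergence, and so does every finite system of constraints. Both statements fail in dimension three.

**Theorem.** *(I) If $X$ is finite dimensional and its norm is positively curved with locally Lipschitz Hessian, then for every $r>1$ every OBPM sequence for an admissible problem converges.*

*(II) Let $\psi$ be continuous, increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(h)/h\to\infty$ as $h\downarrow0$. There is a positively curved norm on $\mathbb R^3$, whose Hessian has modulus of continuity $O(\psi)$ on the unit sphere, with the following property. For every $r>1$ there are two equally weighted convex Lipschitz constraints, satisfied at $0$, and an initial point whose OBPM sequence is uniquely determined and has a circle as its set of accumulation points.*

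*(III) There is a strictly convex $C^\infty$ norm on $\mathbb R^3$ with the following property. For the equally weighted constraints*
$$\sqrt{x_1^2+x_2^2}\pm x_3-1\le0,\tag{16}$$
*every $r>1$ and every infeasible initial point with $x_3=0$, the OBPM does not converge. Neither does the method which averages the exact Bregman projections onto the two cones (16).*

In the examples we write points as $(u,w)\in\mathbb R^2\times\mathbb R$. The symbol $|\cdot|$ denotes Euclidean length, $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$, and $u^\perp$ is $u$ rotated by $\pi/2$.

Both norms will be even in $w$ and Euclidean on the plane $w=0$. Consequently, for $|e|=1$ and $R>0$,
$$J(Re,0)=rR^{r-1}(e,0).$$
If $(u,w)$ has norm one and $(\xi,\gamma)$ is its norming functional, then
$$|\xi|\le1,\qquad |u|\ge\langle\xi,u\rangle=1-\gamma w.\tag{17}$$
The two constraints will be mirror images in the plane $w=0$. For an iterate in this plane, the next iterate is therefore obtained by computing one projection and replacing its last coordinate by zero.

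**3.2.** The positive assertion follows from a local form of $(C4)$.

**Proposition.** *Assertion (I) of Theorem 3.1 holds.*

**Proof.** Assume that $0\in Q$, and let $z\in Q$ be an accumulation point. If $z=0$, the monotonicity of $\|x^k\|$ gives convergence. Otherwise $f''$ is Lipschitz and uniformly positive definite near $z$. The gradient of $D(z,\cdot)$ is $f''(x)(x-z)$, and for $x,y$ near $z$,
$$\langle f''(x)(x-z)-f''(y)(y-z),x-y\rangle\ge(c-C\|y-z\|)\|x-y\|^2.$$
Thus $D(z,\cdot)$ is convex on a ball about $z$.

This function is coercive and vanishes only at $z$. So the ball contains a set $V=\{x:D(z,x)\le\varepsilon\}$ with $\varepsilon>0$. If $x^k\in V$, then $y^k(\omega)\in V$ a.e. by (2) and (3), and Jensen's inequality gives $D(z,x^{k+1})\le D(z,x^k)$. Hence $D(z,x^k)$ is eventually nonincreasing. It has a subsequence tending to zero, so $x^k\to z$. □

**3.3.** For (II) we need unit vectors near the equator whose horizontal parts are rotated relative to their norming functionals. The rotation must be much larger than the number $\gamma w$ in (17).

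**Lemma.** *There is a positively curved norm with the regularity stated in Theorem 3.1(II), even in $w$ and Euclidean on $w=0$, with the following property. For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for every $\vartheta_0$, some unit vector $(u,w)$ has norming functional $(b\,e(\vartheta_0),\gamma)$ with $b>0$ and*
$$u=|u|\,e(\vartheta_0+\alpha),\qquad\alpha_0\le\alpha\le\varepsilon,\qquad0<\gamma w\le\varepsilon\alpha.\tag{18}$$

**Proof.** Take a $C^\infty$ function $\Phi(U,Z)$ which is $2\pi$-periodic in $U$, is supported in $1<Z<2$, and equals $\sin(U+j\pi/2)$ for $Z$ near $1+j/5$, $j=1,2,3,4$. Choose reciprocals $h_n$ of even positive integers such that
$$h_{n+1}\le h_n/2,\qquad nh_n\le2^{-n}\min\{1,\psi(h_n)\}.$$
For $u=|u|e(\vartheta)\neq0$ and $\zeta=w/|u|$, set
$$\|(u,w)\|=|u|\,\Theta(\vartheta,\zeta),\qquad\Theta=\sqrt{1+\zeta^2}+\sum_{n\ge n_0}nh_n^3\,\Phi\Big(\frac{\vartheta}{h_n},\frac{|\zeta|}{h_n}\Big),$$
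and put $\|(0,w)\|=|w|$. The summands have disjoint supports.

The $n$th summand has $C^2$ norm at most $Cnh_n\le C2^{-n}$. By the concavity and monotonicity of $\psi$, its second derivatives have modulus of continuity at most
$$Cn\min\{h,h_n\}\le C\frac{nh_n}{\psi(h_n)}\,\psi(h)\le C2^{-n}\psi(h).$$
This gives the required regularity. The function we have defined is positively homogeneous and even in each of $u$ and $w$. For large $n_0$ it is as close as we wish to the Euclidean norm in $C^2$ on the sphere. It is then a positively curved norm.

At the unit vector $(e(\vartheta),\zeta)/\Theta$, the norming functional is
$$\big((\Theta-\zeta\Theta_\zeta)\,e(\vartheta)+\Theta_\vartheta\,e(\vartheta)^\perp,\ \Theta_\zeta\big).$$
For small $\zeta$ its horizontal part has argument $\vartheta-\alpha(\vartheta)$, where
$$\alpha(\vartheta)=-\arctan\frac{\Theta_\vartheta}{\Theta-\zeta\Theta_\zeta}.$$

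Given $\vartheta_0$ and a large $n$, choose $j$ with $\cos(\vartheta_0/h_n+j\pi/2)\le-1/\sqrt2$, and fix $\zeta=(1+j/5)h_n$. Then, uniformly in $\vartheta$,
$$\Theta=1+o(1),\qquad\Theta_\zeta=\frac{\zeta}{\sqrt{1+\zeta^2}},\qquad\Theta_\vartheta=nh_n^2\cos(\vartheta/h_n+j\pi/2).$$
In particular $|\alpha(\vartheta)|\le2nh_n^2$. By continuity, the equation $\vartheta-\alpha(\vartheta)=\vartheta_0$ has a solution. It satisfies $|\vartheta-\vartheta_0|/h_n\le2nh_n\to0$. Therefore, for all large $n$, independently of $\vartheta_0$,
$$\tfrac12nh_n^2\le\alpha(\vartheta)\le2nh_n^2,\qquad0<\gamma w=\zeta\Theta_\zeta/\Theta\le5h_n^2.$$
This gives (18) when $n$ is large enough, with $\alpha_0=nh_n^2/2$. □

**3.4.** We first construct the sequence and its half spaces, and then the constraints which generate them.

**Proposition.** *The norm of Lemma 3.3 satisfies assertion (II) of Theorem 3.1.*

**Proof.** Put $\rho_i=1+2^{-i}$ and $x^0=(2e(0),0)$. Stage $i\ge1$ starts in the plane $w=0$ at radius $\rho_{i-1}$ and ends there at radius $\rho_i$. Let $\bar\rho=\rho_i+2^{-i-1}$, and choose $K\ge2$ with
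$$\bar\rho\,(1-1/K)^{r/(r-1)}>\rho_i.$$
Let $0<\varepsilon\le\min\{1/K,1/i\}$.

Suppose that the current point is $x=(Re,0)$, where $e=e(\vartheta_0)$ and $\bar\rho\le R\le\rho_{i-1}$. Take $y=(u,w)$ from Lemma 3.3 and put $d=\gamma w$, so that $d\le K^{-2}$. For $s\in(0,1)$ define
$$\lambda=R\Big(\frac{1-s}{b}\Big)^{1/(r-1)},\qquad m=\frac{(1-s)\gamma}{sb}.$$
Direct calculation, using $b\langle e,u\rangle=1-d$, gives
$$Jx-J(\lambda y)=rR^{r-1}s\,(e,-m),\qquad\langle(e,-m),\lambda y\rangle=\frac\lambda b\Big(1-\frac ds\Big).$$
The last expression vanishes at $s=d$. It exceeds $\rho_i$ at $s=Kd$, because $b\le1$. Choose $s\in(d,Kd)$ at which it equals $\rho_i$. By (2), $\lambda y$ is the projection of $x$ onto
$$\{z:\langle(e,-m),z\rangle\le\rho_i\}.\tag{19}$$

This half space and its mirror image produce the next point $(\lambda u,0)$. The argument increases by $\alpha$. Since (19) contains $0$, the radius does not increase. By (17) and (18),
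$$\lambda|u|\ge R(1-Kd)^{1/(r-1)}(1-d)\ge R-K'\varepsilon\alpha,$$
where $K'$ depends only on $K$ and $r$.

Require also that $2K'\varepsilon\le2^{-i-1}$. We can then repeat this step until the argument has first increased by at least $1$. Indeed, the total increase is at most $2$, so the radius stays at least $\bar\rho$. Only finitely many steps are needed, since $\alpha\ge\alpha_0$. End the stage with one step which uses (19) with $m=0$. This step takes $(Re,0)$ to $(\rho_ie,0)$.

Along the whole sequence the radii tend to $1$, and the arguments tend to infinity with increments tending to zero. The accumulation points thus form the unit circle of the plane $w=0$.

Let step $k$ belong to stage $i(k)$ and have the data $e_k,m_k$. Choose $c_i>0$ such that $c_{i+1}\le2^{-i-2}c_i$ and $c_{i(k)}(1+|m_k|)\le1$. Define
$$g_\pm(u,w)=\sup_k\ c_{i(k)}\big(\langle e_k,u\rangle\mp m_kw-\rho_{i(k)}\big).$$
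These functions are convex and Lipschitz, and $g_\pm(0)\le0$.

At $x^k$, with $i=i(k)$, the $k$th term is at least $2^{-i-1}c_i$. Terms from earlier stages are nonpositive, and terms from later stages are at most $c_{i+1}$. The finitely many other terms of stage $i$ are strictly smaller than the $k$th, because the directions used within a stage are distinct. Since all terms are $1$-Lipschitz, $g_\pm$ coincides with its $k$th term near $x^k$. Its subgradient there is unique, and the half spaces (1) are exactly those used above. □

**3.5.** For (III) we make the unit sphere infinitely flat in the vertical direction along its equator. The iterates then behave like a gradient trajectory of a flat function. In this respect the example recalls the spiral groove described by Curry [10] for steepest descent.

Write $\partial_\vartheta P=\langle\nabla_uP,u^\perp\rangle$. In the rest of this section, $h_n=2^{-n}$, and $b_n$ equals $e(0)$ for even $n$ and $e(\pi/4)$ for odd $n$. Let $Z=\{(u,w):|u|\le2,\ |w|\le2\}$ and
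$$T_n=\{(u,w)\in Z:\ \tfrac32h_n\le w\le2h_n,\ |\langle u,b_n\rangle|\ge\tfrac14,\ |\langle u^\perp,b_n\rangle|\ge\tfrac14\}.$$

**Lemma.** *There is a $C^\infty$ function $P$ on $Z$, even in each of $u$ and $w$, such that:*

(i) *$P$ and all its derivatives vanish on $w=0$, and $\partial_wP$ has the sign of $w$;*

(ii) *the set $\{(u,w)\in Z:|u|^2+P(u,w)\le1\}$ lies in the interior of $Z$ and is the unit ball of a strictly convex $C^\infty$ norm;*

(iii) *on $T_n$, $n\ge2$, the function $\partial_\vartheta P$ has the sign of $\langle u,b_n\rangle\langle u^\perp,b_n\rangle$, and $|\partial_\vartheta P|\ge h_n^{-1}\partial_wP$.*

**Proof.** Let $\chi$ be the $C^\infty$ function which vanishes on $(-\infty,0]$ and satisfies $\chi''(s)=e^{-1/s}$ for $s>0$. Put $\chi_n(w)=\chi(|w|-h_n)$. For $|w|\le2$ we have $|\chi_n'|\le2\chi_n''\le2$. Define
$$P=\sum_{n\ge1}P_n,\qquad P_n=a_n\chi_n(w)E_n(u),\qquad E_n(u)=\cosh(\Lambda_n\langle u,b_n\rangle).$$
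Take $\Lambda_1=0$ and $a_1=2/\chi(1/2)$, so that $P_1\ge2$ when $|w|\ge1$.

For $n\ge2$, on $T_n$ we have
$$\frac{|\partial_\vartheta P_n|}{\partial_wP_n}\ge\frac{\Lambda_n}{4}\tanh\Big(\frac{\Lambda_n}4\Big)\frac{\chi_n(w)}{\chi_n'(w)}.$$
Choose $\Lambda_n$ so that this is at least $2/h_n$ throughout $T_n$. The summands before the $n$th vanish on $T_n$, together with their derivatives. By compactness, (iii) holds on $T_n$ whenever the sum of the later summands is sufficiently small in $C^1$. Choose the numbers $a_n>0$ inductively so small that these requirements are met and that, for $n\ge2$,
$$\|P_n\|_{C^n(Z)}\le2^{-n},\qquad8a_n\max_{|u|\le2}|\nabla E_n|^2\le2^{-n}.$$
Then $P$ is of class $C^\infty$, and (i) and (iii) hold.

Since $E_n$ is convex and $E_n\ge1$, the Hessian of $P_n$ in the direction $(v,s)$ is at least
$$a_n\chi_n''\big(s^2-4|\nabla E_n||v||s|\big)\ge\tfrac12a_n\chi_n''s^2-2^{-n}|v|^2.$$
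Thus the Hessian of $|u|^2+P$ is at least $|v|^2+\frac12s^2\sum_na_n\chi_n''(w)$. It is positive definite for $w\ne0$, and it is positive in horizontal directions for $w=0$. So $|u|^2+P$ is strictly convex on $Z$. It vanishes at the origin and exceeds $1$ on the boundary of $Z$. Assertion (ii) now follows from the implicit function theorem. □

**3.6.** The outer and the exact method can be treated together.

**Proposition.** *The norm of Lemma 3.5 satisfies assertion (III) of Theorem 3.1.*

**Proof.** Suppose that $x^k=(R_ke_k,0)$ with $R_k>1$ and $|e_k|=1$. Let $Y_k$ be its projection onto the half space $\langle e_k,u\rangle-w\le1$ in the outer method, or onto the cone $|u|-w\le1$ in the exact method.

The vector $Jx^k-JY_k$ is a nonzero outer normal to this set, so its last coordinate is negative. By Lemma 3.5(i), $Y_k=\lambda_k(u_k,w_k)$, where $\lambda_k>0$, $\|(u_k,w_k)\|=1$ and $w_k>0$. In particular, $Y_k$ is not the vertex of the cone. The next iterate is $(\lambda_ku_k,0)=(R_{k+1}e_{k+1},0)$.

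Put $\hat e_k=e_k$ for the outer method and $\hat e_k=e_{k+1}$ for the exact method. Let $(\xi_k,\gamma_k)$ be the norming functional of $Y_k$. The boundary equation and (2) read
$$R_{k+1}\langle\hat e_k,e_{k+1}\rangle=1+\lambda_kw_k,\qquad R_k^{r-1}e_k=\lambda_k^{r-1}(\xi_k+\gamma_k\hat e_k).\tag{20}$$
Hence $1<R_{k+1}\le\lambda_k\le R_k$, and this description applies to every step.

By (2) and (3),
$$D(Y_k,x^k)\le(r-1)(R_k^r-R_{k+1}^r)\to0.$$
Thus $Y_k-x^k\to0$. It follows that $w_k\to0$ and, by (20), that $R_k$, $\lambda_k$ and $|u_k|$ tend to $1$. Evaluating the derivatives of $P$ at $(u_k,w_k)$, we have
$$(\xi_k,\gamma_k)=q_k\,(2u_k+\nabla_uP,\ \partial_wP),\qquad q_k\to\tfrac12.$$

Suppose that $x^k\to(e^*,0)$, and write $e_k=e(\vartheta_k)$ with $\vartheta_k$ convergent. Taking the scalar product of the second equation in (20) with $u_k^\perp$ gives, for either method,
$$\vartheta_k-\vartheta_{k+1}=\big(\tfrac12+o(1)\big)\,\partial_\vartheta P.\tag{21}$$
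Taking lengths and using (17) gives $R_k^{r-1}\le\lambda_k^{r-1}(1+\gamma_k)$ and $R_{k+1}\ge\lambda_k(1-\gamma_kw_k)$. Therefore
$$0\le R_k-R_{k+1}\le C\,\partial_wP.\tag{22}$$
By Lemma 3.5(i), $|\nabla P|=O(w_k^2)$. So (20)–(22) show that both $R_k-1$ and $R_{k+1}-1$ equal $(1+o(1))w_k$.

For one of the vectors $b\in\{e(0),e(\pi/4)\}$, both $|\langle e^*,b\rangle|$ and $|\langle(e^*)^\perp,b\rangle|$ are at least $\sin(\pi/8)>\frac14$. Take a large $n$ with $b_n=b$, and consider the block of consecutive indices
$$I_n=\{k:1.6\,h_n\le R_k-1\le1.9\,h_n\}.$$
Since $(R_{k+1}-1)/(R_k-1)\to1$, we have $\sum_{k\in I_n}(R_k-R_{k+1})\ge h_n/4$. For $k\in I_n$ the point $(u_k,w_k)$ belongs to $T_n$, and $u_k$ is close to $e^*$. By Lemma 3.5(iii), the increments (21) have a common sign on this block, and (22) gives
$$\Big|\sum_{k\in I_n}(\vartheta_k-\vartheta_{k+1})\Big|\ge\frac c{h_n}\sum_{k\in I_n}(R_k-R_{k+1})\ge\frac c4.$$
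Here $c>0$ is independent of $n$, and $\min I_n\to\infty$. This contradicts the convergence of $\vartheta_k$. □
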